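# A Short Convergence Proof for an Adaptive Proximal Bundle Method with Inexact Oracles, under Corrected Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang, Pang, Wu and Zhang proposed a proximal bundle method for the sum of a convex function, known with bounded errors, and a lower-$C^2$ function. Their two convergence theorems state that, if the convexification parameter becomes large enough, limit points of the centers minimize a convexified objective up to the oracle errors. We give a short, self-contained proof of the same error bounds. Both theorems are false as printed, so we prove them with corrections. The compact level set must be measured from the highest center rather than the initial point. When there are finitely many serious steps, the noise flag must persist, noise steps and restarts must not both recur forever, and a final run of null steps needs a proximal parameter above an explicit bound. The last condition is unnecessary with the descent test of Hare and Sagastizábal. Examples show that none of the corrections can simply be omitted.

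**Keywords:** proximal bundle method; inexact oracle; lower-$C^2$ function; noise management; null steps

## 1. Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^N}\ \psi(x):=f(x)+h(x),\tag{1}$$

where $f$ is finite and convex and $h$ is lower-$C^2$. Values and subgradients of $h$ are exact. Those of $f$ have unknown bounded errors that need not vanish, as happens when $f$ is evaluated by solving an inner problem approximately.

Wang, Pang, Wu and Zhang [1] treat (1) by combining two devices. One is the adaptive convexification of Hare and Sagastizábal [2]. The other is the noise management of Kiwiel [3], developed into a general convex theory by de Oliveira, Sagastizábal and Lemaréchal [4]. Other inexact nonconvex bundle methods appear in [5–7].

The main result of [1] consists of Theorems 1 and 2 there, for finitely and infinitely many serious steps. The only earlier proof known to us is the one in [1], which uses seven lemmas, a corollary and a convergence theorem from [2]. Like the convex analyses [3,4], it first drives an optimality measure to zero, built from the aggregate subgradient and the aggregate linearization error, and then converts this into a bound on function values.

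We keep the division into serious, null and noise steps from [3]. We also use the aggregate cut [8] and the classical increase of the subproblem value at null steps [9]; see [10, Lemma 2] and [11, Lemma 4.1] for recent accounts with exact data. Our null-step inequality is close in spirit to the exact-oracle recursion of Díaz and Grimmer [12]. These ingredients are not new. The contributions are as follows.

- We compare the center value directly with the model at one fixed point, a minimizer of the convexified objective. The proofs need no dual subproblem, optimality measure or estimates of linearization errors. The noise case follows from the definition of a minimum.
- One inequality, (15), settles the null steps. It requires neither the limit of the trial points nor a separate estimate of the model error, and it allows bundle compression.
- The whole argument uses three short lemmas and imports no convergence result. It gives the error bounds of [1] unchanged.
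- The printed statements of [1] are false, and we prove corrected ones. Theorem 2 needs only a corrected level set (Assumption 1). Theorem 1 also needs a persistent noise flag (Remark 1) and its conditions (a) and (b). A counterexample justifies each change.

Section 2 introduces the models. Section 3 states the algorithm and proves two lemmas. Section 4 proves the theorems, Section 5 gives the counterexamples, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Lower-$C^2$ Functions

A finite function $h$ is lower-$C^2$ exactly when every point has a neighborhood on which $h+\frac\rho2\|\cdot\|^2$ is convex for some $\rho\ge0$ [13, Theorem 10.33]. Such a function is locally Lipschitz, so its subgradients are bounded on compact sets.

For a compact set $T$, a finite covering gives $\bar\rho\ge0$ such that $h+\frac{\bar\rho}2\|\cdot\|^2$ is convex on an open ball containing $T$. Hence

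$$h(x)+\langle g,z-x\rangle-\tfrac{\bar\rho}2\|z-x\|^2\le h(z)\qquad(x,z\in T,\ g\in\partial h(x)).\tag{2}$$

We call any $\bar\rho\ge0$ satisfying (2) a *threshold* for $T$. We write $t_+=\max\{t,0\}$.

### 2.2. Inexact Data and the Model

At a point $x^l$, the oracle returns $h(x^l)$, some $g_h^l\in\partial h(x^l)$, and a pair $(f^l,g_f^l)$ with

$$f^l\ge f(x^l)-\theta_l,\qquad f^l+\langle g_f^l,\cdot-x^l\rangle\le f+\epsilon_l,\qquad \theta_l\le\bar\theta,\quad\epsilon_l\le\bar\epsilon.\tag{3}$$

Put $\psi^l=f^l+h(x^l)$. Iteration $n$ has a finite bundle $I_n$, parameters $\mu_n>0$ and $\eta_n\ge0$, and a center $\hat x_n$. The center is one of the points $x^l$, and $\hat\psi_n$ and $\hat\theta_n$ denote its $\psi^l$ and $\theta_l$.

Each bundle element supplies two affine functions,

$$\begin{aligned}a_l(x)&=f^l+\langle g_f^l,x-x^l\rangle,\\ b_l(x)&=h(x^l)+\langle g_h^l,x-x^l\rangle-\tfrac{\eta_n}2\|x-x^l\|^2+\tfrac{\eta_n}2\|x-\hat x_n\|^2.\end{aligned}\tag{4}$$

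Here $b_l$ is the linearization at $x^l$ of $h+\frac{\eta_n}2\|\cdot-\hat x_n\|^2$. It is recomputed when $\hat x_n$ or $\eta_n$ changes. Let $\eta_n^{\min}$ be the least nonnegative value of the convexification parameter for which $b_l(\hat x_n)\le h(\hat x_n)$ for all $l\in I_n$.

The model is $\Phi_n=\max_{l\in I_n}a_l+\max_{l\in I_n}b_l$. The trial point $x^{n+1}$ is the unique minimizer in

$$p_n:=\min_x\left\{\Phi_n(x)+\tfrac{\mu_n}2\|x-\hat x_n\|^2\right\}.\tag{5}$$

Define

$$d_n=x^{n+1}-\hat x_n,\qquad v_n=\hat\psi_n-\Phi_n(x^{n+1}),\qquad A_n(x)=\Phi_n(x^{n+1})-\mu_n\langle d_n,x-x^{n+1}\rangle.\tag{6}$$

Optimality in (5) says that $-\mu_nd_n\in\partial\Phi_n(x^{n+1})$, that is, $A_n\le\Phi_n$. Expanding the square gives

$$A_n(x)+\tfrac{\mu_n}2\|x-\hat x_n\|^2=p_n+\tfrac{\mu_n}2\|x-x^{n+1}\|^2.\tag{7}$$

## 3. Algorithm

We state the method of [1] with an iteration counter that is never reset. Quantities not mentioned in a step keep their values.

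**Algorithm 1.**

- **Step 0 (Initialization).** Choose $x^0$, $\kappa,m_1\in(0,1)$, $\tau>1$, $M_0,\mu_0,\mu_{\max}>0$ and $\eta_0,\mathrm{Tol}\ge0$. Call the oracle at $\hat x_0=x^0$ and set $I_0=\{0\}$.
- **Step 1 (Subproblem).** Solve (5).
- **Step 2 (Stopping test).** Stop if $\max\{\mu_n\|d_n\|,\ v_n-\mu_n\|d_n\|^2\}\le\mathrm{Tol}$.
- **Step 3 (Noise step).** If $p_n>\hat\psi_n$, set $\mu_{n+1}=\kappa\mu_n$ and begin the next iteration.
- **Step 4 (Restart).** If $\psi(x^{n+1})>\psi(\hat x_n)+M_0$, set $\mu_{n+1}=\tau\mu_n$, replace the bundle by the center's element, and begin the next iteration.
- **Step 5 (Descent test).** Call the oracle at $x^{n+1}$ and add the element $n+1$ to the bundle. If
$$\hat\psi_n-\psi^{n+1}-\tfrac{\eta_n}2\|d_n\|^2\ \ge\ m_1\left(v_n+\tfrac{\eta_n}2\|d_n\|^2\right),\tag{8}$$
set $\hat x_{n+1}=x^{n+1}$ (*serious step*). Otherwise the center stays (*null step*). A null step may raise the proximal parameter to at most $\mu_{\max}$, unless the *noise flag* is on. A noise step turns this flag on, and a serious step or restart turns it off.
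- **Step 6 (Convexification).** If $\eta_n<\eta_{n+1}^{\min}$, set $\eta_{n+1}=\tau\eta_{n+1}^{\min}$. Begin the next iteration.

**Remark 1.** The predicted descent of [1] is $\delta_{n+1}=v_n+\frac{\eta_n}2\|d_n\|^2$. Thus [1, (22)] reads $p_n\le\hat\psi_n$, and (8) is [1, (25)]. The restart test comes last in [1], but it discards the trial point, so its position does not matter. Step 5 allows the choice $\mu_{n+1}\in[\gamma\mu_n,\mu_{\max}]$, $\gamma\ge1$, made there.

As printed, [1] clears the noise flag just before reading it, so the flag has no effect. We let it persist, as in [3]. The proof of [1, Lemma 6] relies on this reading when it deduces $\mu_n\to0$ from infinitely many noise steps. We use the flag only for that deduction.

At serious and null steps we have $p_n\le\hat\psi_n$, which is equivalent to

$$\mu_n\|d_n\|^2\le2v_n.\tag{9}$$

In particular, $\hat\psi_n$ is nonincreasing.

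**Remark 2.** Step 5 may also shrink the bundle. The subdifferential rule for maxima gives $A_n=\sum\alpha_la_l+\sum\beta_lb_l$ for two sets of convex weights. At a null step, one keeps either the elements with positive weight or the merged element $(\sum\alpha_la_l,\sum\beta_lb_l)$. Other old elements may be deleted. A merged element has error $\sum\alpha_l\epsilon_l$ and is recomputed with fixed weights. In all cases, a null step with $\eta_{n+1}=\eta_n$ gives

$$\Phi_{n+1}\ge\max\{A_n,\ a_{n+1}+b_{n+1}\}.\tag{10}$$

For the rest of Sections 3 and 4, the algorithm runs forever.

**Assumption 1.** The set $T=\{x:\psi(x)\le\sup_n\psi(\hat x_n)+M_0\}$ is compact.

**Assumption 2.** For some $n$, we have $\eta_n\ge\bar\rho$, where $\bar\rho$ is a threshold for $T$.

Assumption 2 is the hypothesis $\bar\eta\ge\bar\rho$ of [1], applied to $T$. The set used in [1] is $T_0=\{\psi\le\psi(x^0)+M_0\}$. It equals $T$ if $\psi(\hat x_n)\le\psi(x^0)$ for all $n$. That inequality is asserted in the proof of [1, Lemma 3], but inexact data give only

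$$\psi(\hat x_n)\le\hat\psi_n+\bar\theta\le\hat\psi_0+\bar\theta\le\psi(x^0)+\bar\theta+\bar\epsilon.$$

So Assumption 1 holds whenever the level set at height $\psi(x^0)+M_0+\bar\theta+\bar\epsilon$ is compact. By Step 4, all centers and all points entering the bundle lie in $T$.

**Lemma 1.** *Under Assumptions 1 and 2, the following hold.*

*(i) For all large $n$, $\eta_n$ equals a constant $\bar\eta$, and*

$$\Phi_n(z)\le\psi(z)+\tfrac{\bar\eta}2\|z-\hat x_n\|^2+\max_{l\in I_n}\epsilon_l\qquad(z\in T).\tag{11}$$

*(ii) The functions $a_l+b_l$, $\Phi_n$ and $A_n$ have a common Lipschitz constant $L$.*

*(iii) The sequence $\{\mu_n\}$ is bounded.*

**Proof.** The bounds on cuts below are preserved by convex combinations, so it suffices to check unmerged elements.

(i) For a parameter $\eta\ge\bar\rho$ and any center $\hat x\in T$, (2) and (4) give $b_l(z)\le h(z)+\frac\eta2\|z-\hat x\|^2$ on $T$. Taking $z=\hat x$ shows that Step 6 never changes such an $\eta$. Combining this bound with $a_l\le f+\epsilon_l$ gives (11).

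(ii) For $\|u\|\le1$, (3) gives $\langle g_f^l,u\rangle\le f(x^l+u)-f(x^l)+\bar\theta+\bar\epsilon$. Since $T$ is compact, the $g_f^l$ are bounded. So are the slopes $g_h^l+\eta_n(x^l-\hat x_n)$ of the $b_l$. The resulting Lipschitz bound passes to $\Phi_n$ and to its affine minorant $A_n$.

(iii) By uniform continuity of $\psi$ near $T$, there is $\sigma>0$ such that every restart has $\|d_n\|\ge\sigma$. The slope of $A_n$ has norm $\mu_n\|d_n\|\le L$, so restarts occur only when $\mu_n\le L/\sigma$. Hence $\mu_n\le\max\{\mu_0,\mu_{\max},\tau L/\sigma\}$ for all $n$. $\square$

The convexified objective of [1, (13)] with center $\bar x$, and its optimal value, are

$$\Psi_{\bar x}(x)=\psi(x)+\tfrac{\bar\eta}2\|x-\bar x\|^2,\qquad\Psi^*_{\bar x}=\inf_{x\in\mathbb R^N}\Psi_{\bar x}(x).$$

Note that $\Psi_{\bar x}(\bar x)=\psi(\bar x)$.

**Lemma 2.** *Let Assumptions 1 and 2 hold, and let $\hat x_n\to\bar x$ along an infinite set $J$ of iterations. Suppose that either*

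*(A) $J$ consists of noise steps and $\mu_n\to0$ along $J$, or*

*(B) $J$ consists of serious or null steps and $v_n\to0$ along $J$.*

*Then*

$$\Psi_{\bar x}(\bar x)\le\Psi^*_{\bar x}+\limsup_{n\in J}\hat\theta_n+\limsup_{n\in J}\max_{l\in I_n}\epsilon_l.\tag{12}$$

**Proof.** We have $\bar x\in T$, and $\Psi_{\bar x}\ge\psi>\psi(\bar x)$ outside $T$. So $\Psi_{\bar x}$ has a global minimizer $z\in T$. Let $D$ be the diameter of $T$.

In case (A), the definition of $p_n$ gives

$$\hat\psi_n<p_n\le\Phi_n(z)+\tfrac{\mu_n}2D^2.$$

In case (B), $x^{n+1}\in T$, so $A_n\le\Phi_n$ and (9) give

$$\hat\psi_n=v_n+A_n(x^{n+1})\le v_n+\Phi_n(z)+D\sqrt{2\mu_nv_n}.$$

Since $\{\mu_n\}$ is bounded, both cases yield $\psi(\hat x_n)-\hat\theta_n\le\hat\psi_n\le\Phi_n(z)+o(1)$ along $J$. Insert (11) and pass to the limit. $\square$

## 4. Convergence Theory

It remains to find a set $J$ for Lemma 2. We begin with an infinite run of null steps.

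**Lemma 3.** *Let Assumptions 1 and 2 hold. Suppose that all steps from some iteration on are null, and that*

$$m_1\bar\eta<(1-m_1)\lim_{n\to\infty}\mu_n.\tag{13}$$

*Then $v_n\to0$.*

**Proof.** Eventually the center $\hat x$, its value $\hat\psi$ and $\eta_n=\bar\eta$ are fixed, and $\mu_n$ is nondecreasing. By (13), we can choose $n_0$ in this range with $q:=m_1(1+\bar\eta/\mu_{n_0})<1$.

Let $n\ge n_0$, and let $\ell=a_{n+1}+b_{n+1}$ be the new cut. The failure of (8), together with (9), gives

$$\ell(x^{n+1})=\psi^{n+1}+\tfrac{\bar\eta}2\|d_n\|^2>\hat\psi-qv_n=A_n(x^{n+1})+(1-q)v_n.\tag{14}$$

Put $r_n=\|x^{n+2}-x^{n+1}\|$. Since $\ell-A_n$ is $2L$-Lipschitz, (10) and (14) imply

$$\Phi_{n+1}(x^{n+2})\ge A_n(x^{n+2})+\big((1-q)v_n-2Lr_n\big)_+.$$

Add $\frac{\mu_n}2\|x^{n+2}-\hat x\|^2$ to both sides, and use $\mu_{n+1}\ge\mu_n$ and (7):

$$p_{n+1}\ge p_n+\tfrac{\mu_n}2r_n^2+\big((1-q)v_n-2Lr_n\big)_+.\tag{15}$$

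Thus $p_n$ is nondecreasing. It is at most $\hat\psi$, so it converges, and both nonnegative terms in (15) tend to zero. The first gives $r_n\to0$. Since $v_n\ge0$, the second then gives $v_n\to0$. $\square$

**Theorem 1.** *Let Algorithm 1 run forever under Assumptions 1 and 2, with finitely many serious steps. Let $\hat x$ be the last center and $\hat\theta$ its error in (3). Suppose that*

*(a) noise steps and restarts do not both occur infinitely often;*

*(b) if all steps from some iteration on are null, then (13) holds.*

*Then*

$$\Psi_{\hat x}(\hat x)\le\Psi^*_{\hat x}+\hat\theta+\limsup_{n\to\infty}\max_{l\in I_n}\epsilon_l.$$

**Proof.** Suppose there are infinitely many noise steps. By (a), the restarts cease, so the noise flag eventually stays on. From then on, $\mu_n$ never increases and is multiplied by $\kappa$ infinitely often. Hence $\mu_n\to0$, and Lemma 2(A) applies.

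Otherwise, $\mu_n$ is eventually nondecreasing. It is bounded and each restart multiplies it by $\tau$, so the restarts cease. All later steps are null, and Lemmas 3 and 2(B) apply. $\square$

Condition (a) is implicit in [1], whose case analysis takes the number of restarts to be finite. Condition (b) is absent there.

**Theorem 2.** *Let Algorithm 1 run forever under Assumptions 1 and 2, and let the set $K$ of serious iterations be infinite. Then every accumulation point $\bar x$ of the centers satisfies*

$$\Psi_{\bar x}(\bar x)\le\Psi^*_{\bar x}+\limsup_{n\in K}\hat\theta_n+\limsup_{n\in K}\max_{l\in I_n}\epsilon_l.$$

**Proof.** The sequence $\hat\psi_n$ is nonincreasing and bounded below by $\min_T\psi-\bar\theta$. By (8), it drops by at least $m_1v_n\ge0$ at each $n\in K$. Hence $v_n\to0$ along $K$. Each center is left at some iteration in $K$, so $\hat x_n\to\bar x$ along an infinite set $J\subseteq K$. Apply Lemma 2(B). $\square$

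Condition (b) disappears with the descent test of [2].

**Corollary 1.** *If the term $-\frac{\eta_n}2\|d_n\|^2$ is deleted from the left side of (8), then Theorem 2 remains true, and Theorem 1 holds without (b).*

**Proof.** A serious step still lowers $\hat\psi_n$ by at least $m_1v_n$. A null step now has $\psi^{n+1}>\hat\psi_n-m_1v_n-m_1\frac{\eta_n}2\|d_n\|^2$, which gives (14) with $q=m_1$. The descent test was used nowhere else. $\square$

## 5. Counterexamples

The proofs above do not depend on this section, whose purpose is to justify the changes to [1]. In all examples, $\mu_0=\mu_{\max}=1$, $\eta_0=0$ and $\mathrm{Tol}=0$, with $\gamma=1$ in the notation of [1]. Step 5 keeps all cuts unless stated otherwise. Each run has $d_n\ne0$ throughout, so it never stops.

### 5.1. The Descent Test

**Example 1 (condition (b)).** Take $f(x)=|x|+x^2/2$ and $h(x)=-x^2/2$ on $\mathbb R$, with exact data. Let $x^0=3$, $\tau=2$ and $m_1=0.9$. Then $\psi=|x|$ and $\bar\rho=1$. The first step is serious. It moves the center to $2$ and sets $\eta_1=\bar\eta=2$.

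While the center is $2$, we have $x\le\Phi_n(x)\le\Psi_2(x)=|x|+(x-2)^2$. Therefore

$$2+d_n+\tfrac12d_n^2\le p_n\le\min_x\left\{|x|+\tfrac32(x-2)^2\right\}=\tfrac{11}6.$$

This gives $-2<d_n\le-1/6$ and excludes noise steps and restarts. Also $v_n\ge|d_n|-d_n^2$. Test (8) would thus require $|d_n|-d_n^2\ge0.9|d_n|$, that is, $|d_n|\le0.1$. So all later steps are null, although $\Psi_2(2)=2>7/4=\Psi_2(3/2)$.

Hence [1, Theorem 1] fails even for exact data. The gap is in [1, Lemma 6], where the term $\frac{\eta_n}2\|d_n\|^2$ is sent to zero by citing [2], whose descent test is different.

### 5.2. Restarts and the Noise Flag

**Example 2 (condition (a) and the flag).** Take $h=0$, $f(x)=\max\{-2x,x-6\}$, $x^0=0$, $\kappa=1/8$ and $\tau=8$. The oracle is exact except at $0$, where it returns the cut $-3-x$. Thus $\hat\theta=3$ and all $\epsilon_l=0$.

Iteration 0 is a null step at $1$ and adds the cut $-2x$. Iteration 1 has $p_1=-2>-3$, so it is a noise step. Iteration 2 has $\mu_2=1/8$, $p_2=-7$ and trial point $8$, where $f=2$.

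- If $M_0=1$, a restart restores the initial state, and the run cycles.
- If $M_0=3$, the step is null. Suppose the flag is ignored, as in the printed algorithm, and $\mu$ is raised to $1$. Keep only the center's cut and the newest cut, as Remark 2 permits here. The next step is null at $1$ and restores the state of iteration 1. This run cycles without restarts.

In both runs the center stays at $0$, but $f(0)=0>-4+3=\min f+\hat\theta$.

### 5.3. The Level Set

The next two examples satisfy all our hypotheses with $T_0$ in place of $T$. In both, $x^0=(0,0)$ and $m_1=1/2$, and points of $\mathbb R^2$ are written $(s,t)$.

**Example 3 (Theorem 1).** Let $M_0=1$ and $f=0$. The oracle for $f$ is exact, except that it returns the value $-3/2$ at $(1,0)$. Put $w=(1,\frac12)$ and

$$c=\max\{-s,\ 7s-4t-6,\ 6t-1\},\qquad h=c-4\left(t-\tfrac12\right)\chi,$$

where $\chi:\mathbb R^2\to[0,1]$ is smooth, equals $1$ near $w$, and is supported within distance $1/20$ of $w$. On that support, both $c$ and $h$ exceed $1$. So $T_0$ is the triangle $\{c\le1\}$, near which $h=c$ is convex, and $0$ is a threshold for $T_0$.

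The first step is serious, giving $\hat x=(1,0)$ and $\hat\psi=-1/2$. The second has $p_1=-7/8$ and is a null step at $w$, where $\psi=2$. It adds the cut $1+2t$, and $\eta_n$ stays $0$. Averaging with weights $0.7,0.1,0.2$ gives

$$\Phi_2=\max\{-s,\ 7s-4t-6,\ 1+2t\}\ge-\tfrac25>\hat\psi.$$

All later steps are therefore noise steps. Yet $\psi(\hat x)=1>3/4=\psi(\frac34,0)+\hat\theta$.

**Example 4 (Theorem 2).** Let $M_0=3/2$ and

$$f=2|s-t|+2(s-4)_+,\qquad h=-s+\tfrac14\chi(t)(s-2)_+^2,$$

where $\chi:\mathbb R\to[0,1]$ is smooth, equals $1$ near $0$, and vanishes for $|t|\ge1/8$. The gradient of $h$ is locally Lipschitz, so $h$ is lower-$C^2$. On the strip $\{s\ge2,\ |t|\le1/8\}$ we have $\psi\ge f-s\ge7/4$, and off it $h=-s$. Thus $T_0=\{f-s\le3/2\}$ is compact and convex, $h$ is linear near it, and $0$ is a threshold for it.

At $(s,0)$ with $0\le s\le4$, let the oracle for $f$ return value $0$ and slope $0$. The errors are $\theta=2s$ and $\epsilon=0$. The algorithm then sees only the convex function $u(s)=h(s,0)$. It keeps $\eta_n=0$ and takes the steps $s\mapsto s-u'(s)$, through $0,1,2,3,\frac72,\dots$ toward $4$.

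Indeed, each step has $v_n=\|d_n\|^2=u'(s)^2$ and lowers $u$ by at least $\frac34v_n$. It raises $\psi$ by at most $2|u'(s)|-\frac34u'(s)^2\le5/4$. So every step is serious. At the limit, however,

$$\psi(4,0)=5>-4+8=\psi(4,4)+\lim_n\hat\theta_n.$$

## 6. Conclusions

Under Assumptions 1 and 2, the error bounds of [1] follow from a comparison of the model with one fixed minimizer and from the null-step inequality (15). With infinitely many serious steps, nothing more is needed. With finitely many, we also use the persistent noise flag and conditions (a) and (b), and the descent test of [2] removes (b). The examples show that omitting any one of these corrections makes the corresponding statement false.
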